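\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1:}}

\title{How Much Noise Makes Persuasion Easy?\\ A Sharp Threshold for Randomly Perturbed Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts about automated persuasion depend on how costly persuasive messages are to find. \emph{Informational persuasion}, the problem of choosing which facts to disclose in order to raise a receiver's belief in a claim, is NP-complete. That worst-case result could, however, depend on finely tuned evidence. This paper determines how much noise it withstands. Consider $n$ facts and $N=\lceil n^\kappa\rceil$ explicitly listed states, for a fixed $\kappa>0$. Flip the truth value of each fact at each state independently with probability $\eta$, and suppose $\eta^2n/\ln N\to\lambda$. If $\lambda>1$, then with high probability any given claim of positive prior probability can be made certain, by a report found in linear time. If $\lambda<1$, it is NP-hard under randomized reductions to tell whether the best posterior is near zero or near one. In that range, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio is $N^{1-\lambda}$ for general priors and $N^{(1-\lambda)/2}$ for uniform priors, up to arbitrarily small powers of $N$. We also treat a variant in which one true state satisfies every fact and is exempt from noise. There, for general priors, NP-hardness persists at every polynomially small noise rate, while a constant noise rate admits a quasi-polynomial algorithm.
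\end{abstract}

\section{Introduction}

A system that can search a large body of evidence for an explanation can also search it for a one-sided case. Generative models already produce effective personalized appeals \citep{matz}, and persuasion occupied a large share of the workforce long before they arrived \citep{mccloskey}. How far automation will lower its price depends in part on whether building a persuasive case is a hard computation.

Real evidence contains accidents and errors, whereas the instances in a hardness proof are designed down to the last bit. This suggests three questions: (1) does persuasion stay hard when the evidence is partly random; (2) if so, how close to the best case can an efficient sender come; and (3) at what level of noise does the difficulty disappear?

Economic theory has mostly studied what a sender can achieve \citep{milgrom,kamenica}. Computational costs have been analyzed for senders who commit to a signaling scheme \citep{dughmi} and for algorithms that highlight features to a decision-maker \citep{guo}. A related literature asks for a few features that make a classifier's output likely, and proves worst-case hardness and inapproximability \citep{waldchen,arenas,kozachinskiy}. Our questions belong to smoothed analysis \citep{spielman,feige}, in which an adversary chooses an instance and nature then perturbs it. We use the notion of a noise-robust reduction from \citet{reichman}, who showed that several classical problems remain hard after random deletions.

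The closest work is that of \citet{wojtowicz} and \citet{grastien}. Wojtowicz introduced informational persuasion, and his main theorem is that it is NP-complete. Grastien identified a gap in the original argument, gave a reduction for explicitly listed states, and showed that deciding whether certainty is attainable takes polynomial time.\footnote{The revised reduction of \citet{wojtowicz} has exponentially many states, so it concerns a succinct encoding. We list states explicitly, as his proof of membership in NP does.} Both results concern exact optimization on noiseless instances. We strengthen the NP-completeness theorem to a gap between posteriors near zero and near one, and show that this gap survives noise up to the sharp threshold $\sqrt{(\ln N)/n}$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the approximation exponent everywhere below that threshold. At zero noise the gap follows fairly directly from the known hardness of independent set. The main contribution is the exact dependence on noise.

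\section{Informational Persuasion with Noise}

\begin{quote}
``1.21 Any one can either be the case or not be the case, and everything else remain the same.''

\hfill---Ludwig Wittgenstein, \emph{Tractatus Logico-Philosophicus}
\end{quote}

A sender discloses some facts, and a receiver conditions on them at face value. Write $[n]=\{1,\dots,n\}$.

\begin{definition}[\textbf{Informational Persuasion}]
An instance consists of a list $\Omega$ of $N$ states, a rational prior $\pi$, a focal event $E\subseteq\Omega$, and facts $F_1,\dots,F_n\subseteq\Omega$. The \emph{survivors} of a report $R\subseteq[n]$ are the states in $S(R)=\bigcap_{i\in R}F_i$, where $S(\varnothing)=\Omega$. If $\pi(S(R))>0$, the \emph{posterior} of $R$ is $\pi(E\mid S(R))$. Let $\OPT$ be the largest posterior. The decision problem asks whether $\OPT\ge p$ for a given threshold $p$.
\end{definition}

Wojtowicz does not require the facts to be jointly consistent. Grastien assumes that they all hold at a true state of positive probability. We treat both conventions.

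\begin{definition}[\textbf{Perturbation}]
The \emph{$\eta$-perturbation} of an instance reverses the truth value of ``$\omega\in F_i$'' with probability $\eta\le1/2$, independently for all pairs $(\omega,i)$. The prior and the focal event do not change. In the \emph{truthful model}, a designated state $\omega^*$ with $\pi(\omega^*)>0$ belongs to every fact, and only the pairs with $\omega\ne\omega^*$ are perturbed.
\end{definition}

The threshold in Theorem~\ref{thm:main} comes from a simple strategy. The sender picks a state in $E$ and reports every fact that holds there. However the adversary arranges things, each fact has probability at least $\eta^2$ of being true at the chosen state and false at a given rival. So at most $Ne^{-\eta^2n}$ rivals survive in expectation. Above the threshold none is left, and the sender wins by reciting coincidences.

Below the threshold, this strategy comes within a factor of about $N^{1-\lambda}$ of the optimum. The main task is to show that no efficient strategy does substantially better. The difficulty is that the sender sees the noise before choosing among $2^n$ reports, so a reduction must control every way of exploiting it. In our construction, a report that uses more than a constant number of coincidences preserves only a constant number of focal states. Any other report can succeed only by identifying a large independent set in a graph.

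A true state of substantial prior weight changes the picture, because no coincidence can eliminate it. Theorem~\ref{thm:truthful} shows that hardness then lasts much longer.

\section{Formal Results}

Fix a rational $\kappa>0$ and let $N=\lceil n^\kappa\rceil$. The noise rate $\eta=\eta(n)\in[0,1/2]$ is rational and computable in time polynomial in $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over starting instances. From now on, $\OPT$ refers to the perturbed instance. We specify priors by weights, to be normalized.

Distinguishing $\OPT\ge p_1$ from $\OPT\le p_0$ is \emph{NP-hard under noise} if there is a polynomial-time map from an NP-complete problem to starting instances such that, w.h.p., yes-instances give $\OPT\ge p_1$ and no-instances give $\OPT\le p_0$. A polynomial-time algorithm that made this distinction with error probability at most $1/3$ for every starting instance would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\eta=0$ this is ordinary NP-hardness.

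Let $\alpha(H)$ be the independence number of a graph $H$. Apart from the Chernoff and Hoeffding bounds, we use one outside result, due to \citet{zuckerman} and building on \citet{hastad}:
\begin{quote}
For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with $\alpha(H)\ge m^{1-\gamma}$ from those with $\alpha(H)\le m^\gamma$.
\end{quote}

\begin{theorem}\label{thm:main}
Suppose that all states are perturbed and that $\eta^2n/\ln N\to\lambda\in[0,\infty]$. Fix a sufficiently small $\eps>0$.
\begin{enumerate}
\item[(a)] If $\lambda>1$ and $\pi(E)>0$, then w.h.p.\ $\OPT=1$ and a linear-time algorithm finds an optimal report.
\item[(b)] If $\lambda\le1$, a polynomial-time algorithm w.h.p.\ finds a report with posterior at least $\OPT/N^{1-\lambda+\eps}$. If the prior is uniform, the posterior is w.h.p.\ at least $\OPT/N^{(1-\lambda)/2+\eps}$.
\item[(c)] If $\lambda<1$, it is NP-hard under noise to distinguish
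\[
\OPT\ge1-o(1)\qquad\text{from}\qquad\OPT\le N^{-(1-\lambda)+\eps}.
\]
For uniform priors, the same holds with the bound $N^{-(1-\lambda)/2+\eps}$.
\end{enumerate}
\end{theorem}

In particular, for every fixed threshold $p\in(0,1)$, the decision problem is NP-hard under noise when $\lambda<1$, even for uniform priors, and is trivial w.h.p.\ when $\lambda>1$. A report can always be checked in polynomial time, so the case $\eta=0$ contains the NP-completeness theorem.

\begin{proof}
We give the algorithms first and then the reduction. Let $T(\omega)=\{i:\omega\in F_i\}$, computed after perturbation. Write $\omega\preceq\omega'$ if $T(\omega)\subseteq T(\omega')$. The survivors of the report $T(\omega)$ form the set $U(\omega)=\{\omega':\omega\preceq\omega'\}$, and
\begin{equation}\label{eq:up}
\omega\in S(R)\quad\Longrightarrow\quad U(\omega)\subseteq S(R).
\end{equation}
\citet{grastien} used the reports $T(\omega)$ to decide whether $\OPT=1$.

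\step{Above the threshold}
Fix $\omega\in E$ with $\pi(\omega)>0$, independently of the noise. Every perturbed entry takes each truth value with probability at least $\eta$. Hence $\Pr[\omega\preceq\omega']\le(1-\eta^2)^n$ for each $\omega'\ne\omega$. With probability at least $1-Ne^{-\eta^2n}=1-o(1)$, we have $U(\omega)=\{\omega\}$, and $T(\omega)$ has posterior one. This proves (a).

\step{Approximation for general priors}
The algorithm returns the best of the empty report and the reports $T(\omega)$ with $\omega\in E$ and $\pi(\omega)>0$. Assume $\OPT>0$. Let $S$ be the survivors of an optimal report, and let $G$ consist of the states of positive probability in $S\cap E$. Put $\Delta=\max_{\omega'}|\{\omega:\omega\preceq\omega'\}|$. By \eqref{eq:up}, $\sum_{\omega\in G}\pi(U(\omega))\le\Delta\,\pi(S)$. The algorithm therefore attains at least
\begin{equation}\label{eq:delta}
\max_{\omega\in G}\frac{\pi(\omega)}{\pi(U(\omega))}
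\ \ge\ \frac{\sum_{\omega\in G}\pi(\omega)}{\sum_{\omega\in G}\pi(U(\omega))}
\ \ge\ \frac{\OPT}{\Delta}.
\end{equation}

To bound $\Delta$, let $k=\lceil6/\eps\rceil$ and fix distinct states $\omega',\omega_1,\dots,\omega_k$. A given fact is false at $\omega'$ and true at some $\omega_j$ with probability at least $\eta(1-(1-\eta)^k)=(1-o(1))k\eta^2$. Thus
\[
\Pr[\omega_j\preceq\omega'\text{ for all }j]\le N^{-k\lambda+o(1)}.
\]
Let $D$ count the states $\omega\ne\omega'$ with $\omega\preceq\omega'$. Then $\mathbb E\binom Dk\le N^{k(1-\lambda)+o(1)}$. Since $\binom Dk\ge(D/k)^k$ for $D\ge k$, Markov's inequality gives
\[
\Pr[D\ge N^{1-\lambda+\eps/2}]\le N^{-k\eps/2+o(1)}\le N^{-3+o(1)}.
\]
A union bound over $\omega'$ shows that $\Delta\le N^{1-\lambda+\eps}$ w.h.p.

\step{Approximation for uniform priors}
Keep the same algorithm and the same $k$, and put $h=\max\{1,\lfloor N^{\lambda-\eps}\rfloor\}$. We claim that w.h.p.\ the following holds for all reports at once. If a report has $s$ survivors, of which $f\ge1$ lie in $E$, then some $T(\omega)$ with $\omega\in E$ has posterior at least
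\begin{equation}\label{eq:uniform}
\frac{\min\{f,h\}}{(k+1)s}.
\end{equation}
If $\lambda\le\eps$, then $h=1$ and the claim follows from \eqref{eq:up}. So suppose $\lambda>\eps$. Then $\eta n\ge\sqrt n$ for large $n$.

Form the bipartite graph $\Gamma$ that joins $\omega\in E$ to $\omega'\notin E$ when $\omega\preceq\omega'$. For any $k$ states, the expected number of facts true at one or more of them is at least $(1-o(1))k\eta n$. By the Chernoff bound, w.h.p.\ this number is at least $(1-\eps/4)k\eta n$ for every $k$ states in $E$. Condition on truth values in $E$ that have this property. The states outside $E$ remain independent. Each is adjacent to all of $k$ prescribed states of $E$ with probability at most
\[
(1-\eta)^{(1-\eps/4)k\eta n}\le N^{-k(\lambda-\eps/2)}.
\]
Call $A\subseteq E$ and $B\subseteq\Omega\setminus E$ a \emph{dense pair} if $1\le|A|=|B|\le h$ and every state of $B$ has at least $k$ neighbors in $A$. The conditional probability that a dense pair exists is at most
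\[
\sum_{x=1}^{h}N^{2x}x^{kx}N^{-k(\lambda-\eps/2)x}
\le\sum_{x\ge1}N^{(2-k\eps/2)x}=o(1).
\]
Exchanging true with false, and $E$ with its complement, gives the same bound with the roles of $A$ and $B$ reversed.

Consequently, w.h.p.\ every nonempty subgraph of $\Gamma$ with at most $h$ vertices in $E$ has a vertex of degree less than $k$. Otherwise its smaller side, together with equally many vertices from its larger side, would be one of the pairs just excluded. Repeatedly deleting a vertex of degree less than $k$ shows that there are at most $k(|A|+|B|)$ edges between any $A\subseteq E$ with $|A|\le h$ and any $B\subseteq\Omega\setminus E$.

Given a report, let $A$ be any $x=\min\{f,h\}$ of its survivors in $E$, and let $B$ be all its survivors outside $E$. By \eqref{eq:up}, every neighbor of $A$ lies in $B$. Some $\omega\in A$ therefore has degree at most $ks/x$ in $\Gamma$. The posterior of $T(\omega)$ is at least $1/(1+ks/x)\ge x/((k+1)s)$, which proves \eqref{eq:uniform}.

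Apply this to an optimal report, so that $\OPT=f/s$. The best $T(\omega)$ loses a factor of at most $(k+1)\max\{1,f/h\}$. The empty report has posterior at least $f/N$, so it loses a factor of at most $N/s\le N/f$. The smaller loss is at most
\[
\max\Big\{k+1,\ \sqrt{(k+1)N/h}\Big\}\le N^{(1-\lambda)/2+\eps}
\]
for large $n$. This proves (b).

\step{NP-hardness, construction}
The reduction amplifies the independent set gap by taking tuples, as in graph products \citep[see][]{berman}. It resists noise by replication, as in \citet{reichman}. One construction serves both kinds of prior. Set
\[
(a,w)=(1,N)\ \text{ for general priors},\qquad
(a,w)=\big(\tfrac{1+\lambda}{2},1\big)\ \text{ for uniform priors}.
\]
Choose $\beta>0$ such that $\eta\le n^{-\beta}$ for large $n$. Here $\beta=1/3$ works. Fix a positive rational $\gamma$ and integers $c,Q$ with
\[
\gamma<\frac{\min\{\eps,1-\lambda\}}{10},\qquad
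c>\frac{2(\kappa+1)}{\beta},\qquad
Q>\max\Big\{\frac{3}{\gamma\kappa},\frac2\beta,1\Big\}.
\]
Let $H$ be an instance of Zuckerman's problem on vertex set $[m]$. We may assume that $m$ is large and that $H$ has an edge. Define
\[
n=m^Q,\qquad t=\lfloor a\kappa Q\rfloor-1,\qquad g=m^t,\qquad C=\lceil g^{1-\gamma}/m\rceil.
\]
For large $m$, these choices give
\begin{equation}\label{eq:sizes}
m^3\le N^\gamma,\qquad 2cm\eta\le n^{-\beta/2},\qquad
N^{a-\gamma}\le g\le N^a/m,\qquad N^{a-3\gamma}\le C\le g.
\end{equation}

Each vertex of $H$ owns $2c$ \emph{core facts}. The other $n-2cm$ facts are \emph{padding facts}. There are three kinds of states, with the following truth values before perturbation.
\begin{itemize}
\item \emph{Focal states.} There is one, of weight $1$, for each of the $g$ tuples in $[m]^t$. The facts true at it are exactly the core facts of the vertices that do not occur in the tuple. These states form $E$.
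\item \emph{Background states.} There are $C$ of these, each of weight $1$. Every fact is true at them.
\item \emph{Guards.} A guard type consists of an edge $uv$ of $H$, a set of $c$ facts owned by $u$, and a set of $c$ facts owned by $v$. At a guard of that type, these $2c$ facts are false and all others are true. All remaining states are guards of weight $w$, divided as evenly as possible among the types.
\end{itemize}
There are at least $N/2$ guards and at most $16^cm^2$ types. So each type has at least $N/m^3\ge N^{1-\gamma}$ guards. The construction takes polynomial time, and the prior is uniform when $w=1$.

\step{NP-hardness, effect of the noise}
W.h.p.\ the following four properties hold.
\begin{enumerate}
\item[(i)] Every state has fewer than $c$ flips among the core facts.
\item[(ii)] No $c$ padding facts are all true at $c$ distinct focal states.
\item[(iii)] For each guard type and each set $J$ of fewer than $c$ padding facts, at least half of the guards of that type have no flips among the core facts or in $J$.
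\item[(iv)] For each focal state $\omega$, the background states in $U(\omega)$ have total weight at least $W=\frac12N^{a-\lambda-4\gamma}$.
\end{enumerate}
Property (i) fails with probability at most $N(2cm\eta)^c\le Nn^{-\beta c/2}=o(1)$. A violation of (ii) requires $c^2$ flips, so it has probability at most $(nN\eta^c)^c=o(1)$. In (iii), each guard independently qualifies with probability at least $1-(2cm+c)\eta\ge3/4$. By Hoeffding's inequality, a given type and set $J$ fail with probability at most $\exp(-N^{1-\gamma}/8)$, and there are only polynomially many choices.

For (iv), the number of padding facts true at a focal state is binomial with mean at most $\eta n$. By the Chernoff bound, w.h.p.\ every focal state satisfies
\[
|T(\omega)|\le2cm+\eta n+O\big(\sqrt{\eta n\ln N}+\ln N\big).
\]
Since $\eta\to0$ and $\eta^2n=(\lambda+o(1))\ln N$, it follows that $\eta|T(\omega)|\le(\lambda+o(1))\ln N$. Condition on such truth values at the focal states. For a fixed focal $\omega$, each background state independently belongs to $U(\omega)$ with probability
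\[
(1-\eta)^{|T(\omega)|}\ge N^{-\lambda-\gamma}.
\]
The expected number that belong is at least $CN^{-\lambda-\gamma}\ge2W$. Moreover, $2W\ge N^\gamma$, because $a-\lambda\ge(1-\lambda)/2>5\gamma$. By the Chernoff bound, fewer than $W$ belong with probability at most $\exp(-N^\gamma/8)$. A union bound over $\omega$ proves (iv).

\step{NP-hardness, yes-instances}
Let $I$ be an independent set with $|I|\ge m^{1-\gamma}$. Report all core facts of the vertices outside $I$. Every edge has an endpoint outside $I$, so at every guard at least $c$ reported facts were initially false. By (i), no guard survives.

There are at least $g^{1-\gamma}$ focal states in $I^t$, and each is eliminated with probability at most $2cm\eta=o(1)$. By Markov's inequality, w.h.p.\ at least half of them survive. The background has total weight $C\le2g^{1-\gamma}/m$. The posterior is therefore at least $1-4/m$.

\step{NP-hardness, no-instances}
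Suppose $\alpha(H)\le m^\gamma$, and let $R$ be any report with positive posterior. Some focal state survives. By \eqref{eq:up} and (iv), background weight at least $W$ survives too. Let $Y$ be the set of vertices that own at least $c$ unreported facts. There are three cases.

\emph{Case 1: $R$ contains at least $c$ padding facts.} By (ii), fewer than $c$ focal states survive. The posterior is at most $c/W$.

\emph{Case 2: $Y$ is independent.} Every vertex outside $Y$ owns more than $c$ reported facts. By (i), every tuple containing such a vertex is eliminated. At most $|Y|^t\le g^\gamma\le N^\gamma$ focal states survive, so the posterior is at most $N^\gamma/W$.

\emph{Case 3: $R$ contains fewer than $c$ padding facts, and $Y$ contains an edge $uv$.} Choose $c$ unreported facts of $u$ and $c$ unreported facts of $v$. By (iii), at least half of the guards of the corresponding type survive. The posterior is at most
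\[
\frac{2g}{wN^{1-\gamma}}\le\frac{2N^{a-1+\gamma}}{w}\le2N^{\lambda-a+\gamma},
\]
where the last inequality holds for both choices of $(a,w)$.

In every case the posterior is at most $N^{\lambda-a+6\gamma}\le N^{\lambda-a+\eps}$ for large $m$. The quantity $a-\lambda$ equals $1-\lambda$ for general priors and $(1-\lambda)/2$ for uniform priors. This proves (c).
\end{proof}

\begin{remark}
For uniform priors, parts (b) and (c) also hold in the truthful model, and the argument for (a) gives posterior at least $1/2$. For (c), take $\omega^*$ to be one of the background states. For (b), only the case $\lambda>\eps$ needs a change. If $\omega^*\notin E$, omit it from $\Gamma$ and replace $k+1$ by $k+2$ in \eqref{eq:uniform}. If $\omega^*\in E$, reporting every fact gives posterior one with probability at least $1-N(1-\eta)^n=1-o(1)$.
\end{remark}

For general priors, the truthful model remains hard far above the threshold.

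\begin{theorem}\label{thm:truthful}
The following hold in the truthful model with general priors.
\begin{enumerate}
\item[(a)] If $\eta>0$, an algorithm that evaluates $n^{O(\log n/\eta)}$ reports finds an optimal one w.h.p.
\item[(b)] Fix $\beta>0$ and $\eps\in(0,1)$. If $\eta\le n^{-\beta}$, it is NP-hard under noise to distinguish $\OPT\ge1-o(1)$ from $\OPT\le N^{-1+\eps}$. A posterior of at least $\OPT/N$ can always be attained in polynomial time.
\end{enumerate}
For the remaining parts, let $\kappa\ge17$. Call $(H,k)$ admissible if $H$ is a graph on $[n]$ and $k$ is an integer with $2\le k\le\min\{n,\lceil\ln n/\eta\rceil\}$.
\begin{enumerate}
\item[(c)] If $0<\eta\le1/2-1/n$, a polynomial-time map takes each admissible $(H,k)$ to a starting instance such that, w.h.p., $\OPT\ge1/2$ if and only if $\alpha(H)\ge k$.
\item[(d)] Let $1/n\le\eta\le1/2$, and let the facts be entirely random: each contains $\omega^*$, and contains each other state independently with probability $1-\eta$. There is a deterministic polynomial-time map from the realized facts and an admissible $(H,k)$ to a prior and a focal event with the following property. W.h.p., for all admissible $(H,k)$ simultaneously, $\OPT\ge1/2$ if and only if $\alpha(H)\ge k$.
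\end{enumerate}
\end{theorem}

\begin{proof}
We again begin with the algorithm.

\step{Exact algorithm}
Noise destroys large all-true blocks of a binary matrix \citep[cf.][]{sun}. Let $r=\lceil2\ln(nN)/\eta\rceil$. The probability that some $r$ facts are all true at some $r$ states other than $\omega^*$ is at most
\[
(nN)^r(1-\eta)^{r^2}\le(nN)^{-r}=o(1).
\]
So w.h.p.\ every report $R$ satisfies $|R|<r$ or $|A|<r$, where $A=S(R)\setminus\{\omega^*\}$. The report $\bigcap_{\omega\in A}T(\omega)$, read as $[n]$ if $A$ is empty, contains $R$ and preserves $A\cup\{\omega^*\}$. It therefore has the same survivors as $R$. It suffices to evaluate all reports of size less than $r$, and all reports $\bigcap_{\omega\in A}T(\omega)$ with $|A|<r$. This proves (a).

\step{NP-hardness}
Use the reduction from Theorem~\ref{thm:main} with $(a,w)=(1,N)$, with the given $\beta$, and with $0$ in place of $\lambda$. Replace the background states by a single state $\omega^*$ of weight $C$, and use the freed states as guards. Properties (i)--(iii) required only $\eta\le n^{-\beta}$. Property (iv) now always holds, because $\omega^*$ survives every report and $C\ge W$. The analyses of yes-instances and no-instances apply unchanged. The approximation guarantee follows from \eqref{eq:delta} and $\Delta\le N$. This proves (b).

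\step{Encoding a graph by signed weights}
For (c) and (d), we use the standard quadratic formulation of independent set. Define the multilinear polynomial
\[
P(x)=\sum_{i=1}^nx_i-\sum_{ij\text{ an edge of }H}x_ix_j-(k-1),
\]
and let $\mathbf 1_R$ be the indicator vector of $R$. If $\alpha(H)\ge k$, then $P(\mathbf 1_R)=1$ for some $R$ of size $k$. If $\alpha(H)<k$, then $P(\mathbf 1_R)\le0$ for all $R$, since deleting one endpoint of each edge inside $R$ leaves an independent set.

We will assign a number $\sigma(\omega)$ to each state $\omega\ne\omega^*$. That state receives weight $|\sigma(\omega)|$, and it belongs to $E$ exactly when $\sigma(\omega)>0$. The state $\omega^*$ lies outside $E$ and has weight $\mu=1/(6n^2)$. A report $R$ then has posterior at least $1/2$ if and only if
\[
X(R):=\sum_{\omega\in S(R)\setminus\{\omega^*\}}\sigma(\omega)\ \ge\ \mu.
\]
Admissibility gives $(1-\eta)^k\ge e^{-2\eta k}\ge1/(en^2)>2\mu$. So the equivalence between $\OPT\ge1/2$ and $\alpha(H)\ge k$ follows once we have
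\begin{equation}\label{eq:approx}
\big|X(R)-(1-\eta)^{|R|}P(\mathbf 1_R)\big|<\mu\qquad\text{for every }R\subseteq[n].
\end{equation}

\step{Nearly random facts}
For (c), we choose the weights so as to invert the noise in expectation. Put $\theta=\eta/(1-\eta)$ and $\rho=1-\theta\ge2/n$. Expand
\[
P\Big(\frac{1-y_1}{\rho},\dots,\frac{1-y_n}{\rho}\Big)=\sum_{K\subseteq[n],\,|K|\le2}b_K\prod_{i\in K}y_i.
\]
The coefficients satisfy $\sum_K|b_K|\le2n/\rho+2n^2/\rho^2+n\le n^4$. There are at most $n^2$ sets $K$, and $N\ge n^{17}$. We can therefore divide the states other than $\omega^*$ among these sets so that $K$ receives $L_K\ge n^{14}$ states. At a state assigned to $K$, make exactly the facts in $K$ false before perturbation, and set $\sigma=b_K/L_K$.

Such a state survives $R$ with probability $(1-\eta)^{|R|}\theta^{|R\cap K|}$. Substituting $y_i=\theta$ for $i\in R$ and $y_i=1$ otherwise gives
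\[
\mathbb EX(R)=(1-\eta)^{|R|}\sum_Kb_K\theta^{|R\cap K|}=(1-\eta)^{|R|}P(\mathbf 1_R).
\]
The states contribute independent terms to $X(R)$. The squared lengths of their ranges sum to $\sum_Kb_K^2/L_K\le n^{-6}$. By Hoeffding's inequality, \eqref{eq:approx} fails with probability at most $2^{n+1}e^{-n^2/18}=o(1)$. This proves (c).

\step{Entirely random facts}
For (d), let $u_i(\omega)=1$ if $\omega\in F_i$, and $u_i(\omega)=-(1-\eta)/\eta$ otherwise. For $\omega\ne\omega^*$ these variables are independent, have mean zero, and have absolute value at most $n$. Set $\sigma(\omega)=P(u(\omega))/(N-1)$.

Conditioning on $\omega\in S(R)$ fixes $u_i(\omega)=1$ for $i\in R$. The other coordinates remain independent with mean zero. Since $P$ is multilinear, we again have $\mathbb EX(R)=(1-\eta)^{|R|}P(\mathbf 1_R)$. Also $|P(u(\omega))|\le n^4$, so the squared lengths of the ranges now sum to at most $4n^8/(N-1)\le8n^{-9}$. For a given $(H,k,R)$, the inequality in \eqref{eq:approx} fails with probability at most $2e^{-n^5/144}$. There are at most $n2^{n^2+n}$ such triples, and a union bound proves (d).
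\end{proof}

Part (c) limits how far the running time in part (a) can be improved. We state this as an implication. We do not assume the Exponential Time Hypothesis, for which refutations have recently been announced \citep[see][]{kundu}.

\begin{corollary}\label{cor:time}
Fix $\kappa\ge17$, a rational $\beta\in[0,1)$, and $\delta\in(0,1/2]$. Let $\eta=\Theta(n^{-\beta})$ with $\eta\le1/2-1/n$. Suppose that in the truthful model an algorithm decides whether $\OPT\ge1/2$, with error probability at most $1/3$ for every starting instance, in time $\exp\big(O((\ln^2n/\eta)^{1-\delta})\big)$ times a polynomial in the input length. Then 3-colorability of $v$-vertex graphs has a bounded-error algorithm running in time $\exp(O(v^{1-\delta}))$.
\end{corollary}

\begin{proof}
We use the usual grouping reduction \citep[see][Chapter 14]{cygan}. Let $k=\lceil\ln n/\eta\rceil$ and $b=\lfloor\frac{1-\beta}{2}\log_3n\rfloor$. Given a large $v$, take the least $n$ for which $kb\ge v$. Since $kb=\Theta(n^\beta\ln^2n)$, we have $\ln^2n/\eta=O(v)$ and $\ln n=O(\sqrt v)$.

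Split the vertices into $k$ blocks of size at most $b$. Let $H$ have one vertex for each proper 3-coloring of each block, counting one coloring for an empty block. Join two vertices if they belong to the same block or if together they make an edge monochromatic. There are at most $k3^b\le n$ vertices. Add vertices adjacent to all others until there are $n$. Then $\alpha(H)\ge k$ exactly when the original graph is 3-colorable.

Apply Theorem~\ref{thm:truthful}(c), sample the noise, and run the assumed algorithm. The construction takes time $n^{O(1)}=\exp(O(\sqrt v))$. The error probability is at most $1/3+o(1)$, and independent repetition reduces it.
\end{proof}

\section{Discussion}

The hardness of informational persuasion does not depend on perfectly arranged evidence. Below the threshold of Theorem~\ref{thm:main}, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient sender cannot in general tell a claim that can be made nearly certain from one that remains implausible under every report. A successful report is still easy to check. The asymmetry that \citet{wojtowicz} uses to explain the cost of persuasion thus survives both noise and approximation.

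The results also identify a way in which persuasion becomes cheap. Once the number of independently noisy facts exceeds $(\ln N)/\eta^2$ by a constant factor, a sender can support a claim or its negation, provided each has positive prior probability, simply by listing what holds at a favorable state. Access to more facts then replaces search. A true state of substantial weight blocks this strategy. In the truthful model with $\kappa\ge17$, persuasion at any constant noise rate $0<\eta<1/2$ is at least as hard as detecting independent sets of logarithmic size, a problem studied in its clique form by \citet{papadimitriou}. By Theorem~\ref{thm:truthful}(d), the same is true of facts generated by fair coins, if the prior and the claim are chosen afterwards.

Several limits remain. The noise affects only the facts, the focal event is chosen adversarially, and the receiver draws no inference from what is withheld. At $\lambda=1$ we obtain an $N^\eps$-approximation for every $\eps>0$, but we do not classify the exact problem. At constant noise in the truthful model, our lower bound concerns the exact threshold $p=1/2$. Whether posteriors near zero and near one are also hard to distinguish there is left open.

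\end{document}
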